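\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\QIC}{\mathrm{QIC}}
\newcommand{\CD}{C_{\mathrm{DISJ}}}
\newcommand{\ed}{\eta_{det}}
\newcommand{\pd}{p_{dark}}

\begin{document}

\title{Appointment Scheduling with Coherent States:\\ Square-Root Leakage without Loss and a Larger Advantage with Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Touchette, Lovitz and L\"utkenhaus gave a two-mode coherent-state protocol with which two honest-but-curious parties find a common date in calendars of $n$ dates. It leaks $\widetilde O(n^{2/3})$ bits in an ideal set-up, and its advantage over classical protocols ends near transmissivity $0.975$. We improve both results, for the same measure of leakage and the same model of errors. In an ideal set-up we obtain zero error and leakage $O(\sqrt{n\log n})$ with two modes. With $O(\log^* n)$ modes we obtain $O(\sqrt n)$, which matches the known lower bound for general quantum protocols. With the detector parameters of the earlier work and large $n$, our two-mode protocol keeps an advantage at transmissivity $0.78$. If there are no dark counts and $n$ is large, it has an advantage, possibly very small, at every positive transmissivity.
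\end{abstract}

\section{Introduction}

Two parties who compute something from their joint inputs must, in general, reveal part of those inputs to each other. Information complexity asks how small this leakage can be made when the amount of communication is unrestricted. We consider parties who follow the protocol but keep everything that passes through their hands, and we measure leakage by the quantum information cost $\QIC$~\cite{Tou,LT}.

In appointment scheduling, Alice and Bob hold calendars $x,y\in\{0,1\}^n$. They must output a date $i$ with $x_i=y_i=1$, or $\emptyset$ if there is none. Every zero-error classical protocol leaks at least $\CD\, n$ bits, where $\CD\approx0.4827$~\cite{BGPW}. With quantum computers and small constant error, the optimal leakage is $\Theta(\sqrt n)$~\cite{AA,BGKMT}.

Touchette, Lovitz and L\"utkenhaus~\cite{TLL} asked how much of this saving is available from coherent states, linear optics, threshold detectors, and classical randomness and communication. Their main protocol uses two modes and leaks $\widetilde O(n^{2/3})$ bits in an ideal set-up. They reach $O(\sqrt n\log n)$, with bounded error, by interfering $n$ modes. Over a channel of transmissivity $\eta$, they report that the main protocol beats the classical bound for $\eta$ above roughly $0.975$.

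We obtain the following improvements in their model.
\begin{itemize}
\item In an ideal set-up, two modes suffice for zero error and leakage $O(\sqrt{n\log n})$ (Theorem~\ref{thm:ideal}).
\item In an ideal set-up, $O(\log^* n)$ modes, interfered two at a time, suffice for zero error and leakage $O(\sqrt n)$ (Theorem~\ref{thm:sqrt}). Here $\log^*$ is the iterated logarithm.
\item With two modes, $\eta\ge1/2$, constant detector efficiency and dark count probability $\pd$, the leakage is $O((1-\eta+\pd)n+\sqrt{n\log n})$ and the error is at most $\pd$ (Theorem~\ref{thm:loss} and Corollary~\ref{cor}). For the detectors of Ref.~\cite{TLL} and large $n$, the advantage at $\eta=0.99$ grows from a factor of $2$ to more than $17$.
\item Without dark counts, the two-mode protocol leaks less than every zero-error classical protocol at any positive transmissivity and detector efficiency, once $n$ is large enough (Theorem~\ref{thm:all}).
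\end{itemize}

\textbf{Related Works.} Like the protocol of Ref.~\cite{TLL}, our two-mode subroutine is a form of interaction-free measurement~\cite{EV,Kwiat}. The connection between such measurements and the information cost of $AND$ is noted in Ref.~\cite{BGKMT}. Resonator versions appear in Ref.~\cite{PP}, varying angles in Ref.~\cite{MMP}, and limits imposed by loss in Ref.~\cite{Wil}. We use a standard unambiguous receiver~\cite{Ban}, and phase randomization as in key distribution~\cite{LMC}. Our classical layer modifies the buzzer protocol of Ref.~\cite{BGPW}, and it stops at the first intersection, as does the classical protocol of Ref.~\cite{DFHL}.

For qubits, the $O(\sqrt n\log n)$ protocol of Ref.~\cite{BCW} was improved through recursion by H{\o}yer and de Wolf~\cite{HdW} and by Aaronson and Ambainis~\cite{AA}. Theorem~\ref{thm:sqrt} borrows the idea of recursion from them, and from Ref.~\cite{AA} the idea that both parties hold a copy of the search location. Weighting each call by its intensity is analogous to Las Vegas query complexity~\cite{BY}. Yao and Zhou~\cite{YZ} recently showed that, for general $r$-message protocols, the information complexity of $AND$ under the uniform distribution on its zeros is $\Theta(1/r)$. These works do not restrict the parties to coherent states or treat loss. We know of no earlier improvement on Ref.~\cite{TLL} within its model.

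\textbf{Organization.} Section~\ref{sec:ideal} presents the protocols in an ideal set-up, Section~\ref{sec:loss} adds experimental errors, and Section~\ref{sec:disc} discusses limitations. Appendix~\ref{app:def} defines leakage and collects our tools. Appendices~\ref{app:two} and~\ref{app:nest} contain the proofs of the theorems.

\section{Coherent-state Protocols}\label{sec:ideal}

We write $\ket\alpha$ for the coherent state of amplitude $\alpha$. A beam splitter acts as
\[
R_\theta\ket{\alpha,\alpha'}=\ket{\alpha\cos\theta-\alpha'\sin\theta,\ \alpha\sin\theta+\alpha'\cos\theta}.
\]
A displacement adds a chosen number to an amplitude, and is realized by a beam splitter fed with a fresh coherent pulse (see Remark~\ref{rem:disp}). Throughout, $h$ is the binary entropy, $\log$ has base $2$, and $L=\log(e(n+1))$.

\subsection{Two modes}

The basic step, which we call a \emph{stage}, concerns a single date. One party is the \emph{prober} and the other is the \emph{responder}. Given a number of rounds $r$, put $\alpha^2=2\ln2$ and $s=1-2^{-1-2/r}$.

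\begin{framed}
\noindent\textbf{Protocol $\widetilde\Pi_A$}, with one input bit for each party:

The prober takes an empty mode and picks a private uniform phase $\varphi$. For rounds $j=1$ to $r$:
\begin{enumerate}
\item On bit $1$, the prober displaces the mode by $\frac\alpha r e^{i\varphi}$ and sends it. On bit $0$, the prober sends an empty mode.
\item On bit $1$, the responder returns the mode. On bit $0$, the responder absorbs it and returns an empty mode.
\end{enumerate}
The prober then makes an announcement.
\begin{itemize}
\item On bit $1$, the prober splits the mode evenly. One half goes to detector $D_1$. The other is displaced by $-\alpha e^{i\varphi}/\sqrt2$ and goes to detector $D_0$. The announcement is ``1'' if $D_1$ clicks, ``0'' if only $D_0$ clicks, and ``Inconclusive'' otherwise.
\item On bit $0$, the announcement is ``0'' with probability $s$, and ``Inconclusive'' otherwise.
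\end{itemize}
\end{framed}

\noindent\textbf{Evolution of $\widetilde\Pi_A$ for different inputs} (prober's bit first, and $\delta=\alpha e^{i\varphi}/r$):
\begin{align*}
(0,0),\ (0,1):&\quad \ket0\to\ket0\to\ket0\to\cdots\to\ket0,\\
(1,0):&\quad \ket0\to\ket\delta\to\ket0\to\ket\delta\to\ket0\to\cdots\to\ket0,\\
(1,1):&\quad \ket0\to\ket\delta\to\ket\delta\to\ket{2\delta}\to\ket{2\delta}\to\cdots\to\ket{\alpha e^{i\varphi}}.
\end{align*}
Thus $D_1$ can click only on $(1,1)$, and $D_0$ only on $(1,0)$. A responder with bit $0$ receives at most $\alpha^2/r$ photons on average. Because $\varphi$ is secret, this light is informative only through the presence or absence of a photon.

\begin{framed}
\noindent\textbf{Protocol $\Pi_A$} on inputs $a,b\in\{0,1\}$:
\begin{enumerate}
\item A public fair coin selects the first prober.
\item Run stages, exchanging roles after each, until the announcement is not ``Inconclusive''.
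\item On ``0'', output $0$. On ``1'', the responder reveals his or her bit, and this bit is the output.
\end{enumerate}
\noindent\textbf{Protocol $\Pi_D$} on inputs $x,y\in\{0,1\}^n$:

For $i=1,\dots,n$ in turn, run $\Pi_A$ on $(x_i,y_i)$. As soon as it returns $1$, stop and output $i$. If it never does, output $\emptyset$.
\end{framed}

\begin{theorem}\label{thm:ideal}
In an ideal set-up, $\Pi_D$ always outputs the earliest common date, or $\emptyset$ if there is none, and
\[
\QIC(\Pi_D)\le\frac{2n}{r}+8(r+1)L .
\]
For $r=\lceil\sqrt{n/(4L)}\,\rceil$, this is at most $8\sqrt{nL}+16L=O(\sqrt{n\log n})$.
\end{theorem}

The exponent $2/3$ in Ref.~\cite{TLL} comes from a classical sample that is needed to limit the number of common dates. Here at most one common date is ever examined, so no sample is taken.

\subsection{Removing the last logarithm}

The factor $L$ arises because each message on a common date tells the receiver which date that is, and $\QIC$ charges again when the receiver sends this knowledge away. Private phases reduce this charge.

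To \emph{tag} a mode, Alice shifts its phase by a fresh private uniform angle and sends it to Bob, who applies an angle of his own and returns it. To \emph{untag} it, they do the same with the opposite angles. In the purified protocol on which $\QIC$ is evaluated, a tag leaves each party with a copy of the photon number.

The next protocol multiplies the amplitude of a tagged mode by $(-1)^{ab}$. Its parameter $\Gamma\ge2$ trades the cost on common dates against the cost on other dates.

\begin{framed}
\noindent\textbf{Protocol $\mathcal S_\Gamma$} on inputs $a,b\in\{0,1\}$ and a tagged mode $m$ held by Alice:

If $\Gamma\le e^{20}$, Alice sends $m$ on $a=1$ and an empty mode on $a=0$. Bob multiplies the amplitude by $(-1)^b$ and returns the mode, which Alice puts back in its place.

If $\Gamma>e^{20}$, put $\Gamma'=\ln^3\Gamma$, $G=\Gamma/\Gamma'$ and $M=\lceil G\ln G\rceil+2$. Let $\zeta_{-1}=\zeta_0=0$, $\zeta_M=\pi/2$ and
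\[
\zeta_j=\arctan\left[\frac1G\Big(\frac{G+1}{G-1}\Big)^{j-1}\right]\qquad(1\le j<M).
\]
Alice takes an empty mode $m'$. For $j=1$ to $M$:
\begin{enumerate}
\item Alice applies $R_{\zeta_j-\zeta_{j-2}}$ to $(m,m')$.
\item The parties tag $m'$, run $\mathcal S_{\Gamma'}$ on it, and untag it.
\item Alice multiplies the amplitude of $m'$ by $-1$.
\end{enumerate}
Finally, Alice applies $R_{\zeta_M-\zeta_{M-1}}$ to $(m,m')$.
\end{framed}

\begin{framed}
\noindent\textbf{Protocol $\Pi_N$} on inputs $x,y\in\{0,1\}^n$, with $\Gamma=\max(2,\sqrt n)$:

Proceed as in $\Pi_D$, but decide each date by repeating the following \emph{trial} until it is conclusive.
\begin{enumerate}
\item Alice prepares a coherent state of amplitude $1$. The parties tag it, run $\mathcal S_\Gamma$ on it, and untag it.
\item Alice mixes it with a fresh coherent state of amplitude $1$ on a balanced beam splitter. She announces ``0'' if the sum port clicks, ``1'' if the difference port clicks, and ``Inconclusive'' otherwise.
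\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:sqrt}
In an ideal set-up, $\Pi_N$ always outputs the earliest common date, or $\emptyset$ if there is none. It uses $O(\log^* n)$ modes at any time, and $\QIC(\Pi_N)=O(\sqrt n)$.
\end{theorem}

This matches the $\Omega(\sqrt n)$ lower bound of Ref.~\cite{BGKMT}, which allows entanglement and arbitrary local operations.

\section{Accounting for Experimental Errors}\label{sec:loss}

We return to two modes and adopt the error model of Ref.~\cite{TLL}. Each optical transmission multiplies the amplitude by $\sqrt\eta$, and the lost light is given to the receiver for the purpose of counting leakage. Detectors have efficiency $\ed$ and independent dark counts of probability $\pd<1$. Classical messages are noiseless.

Let $\nu_0,\nu_1>0$ be the mean numbers of photons that $D_0$ and $D_1$ are to register when lit. Put
\begin{equation}\label{eq:kappa}
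T=\sum_{j=1}^r\eta^{2j},\qquad \kappa=\frac1{\ed T},\qquad \alpha^2=\frac{\nu_0+\nu_1}{\ed}.
\end{equation}
Early pulses are attenuated the most, so we spend less light on them.

\begin{framed}
\noindent\textbf{Protocol $\widetilde\Pi_A'$}, with parameters $r,\nu_0,\nu_1$ and $s\in(0,1)$:

Run $\widetilde\Pi_A$ with two changes.
\begin{enumerate}
\item The displacement in round $j$ is $\delta_je^{i\varphi}$, where $\delta_j=\alpha\,\eta^{r-j+1}/T$.
\item The final intensity is split between $D_0$ and $D_1$ in the ratio $\nu_0:\nu_1$, and the displacement in front of $D_0$ is $-\sqrt{\nu_0/\ed}\;e^{i\varphi}$.
\end{enumerate}
\end{framed}

From now on the stages of $\Pi_A$ and $\Pi_D$ are runs of $\widetilde\Pi_A'$. To state the bound, define
\begin{equation}\label{eq:ld}
\ell=1-(1-\pd)e^{-\kappa(\nu_0+\nu_1)},\qquad d=1-(1-\pd)e^{-\nu_0},\qquad t_k=1-e^{-\nu_k},
\end{equation}
and
\[
c(q)=\max_{0\le p\le1}\frac{h(pq)-p\,h(q)}{1+p}.
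\]

\begin{theorem}\label{thm:loss}
Let $\eta,\ed\in(0,1]$, and take $s=1-(1-\ell)(1-d)$. Then $\Pi_D$ never outputs a date that is not common. If a common date exists, it outputs the earliest one except with probability at most $\pd/(e^{\nu_1}-1)$. With $q=\ell/s$, its leakage satisfies
\[
\QIC(\Pi_D)\le c(q)\,n+\frac{4(r+1)}{t_1}\log\Big(e\big(1+nt_1/t_0\big)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
For $\nu_0=\nu_1=\ln2$, the error is at most $\pd$ and
\[
\QIC(\Pi_D)\le 2n\left(\frac{1-\eta^2}{\ed\,\eta^2}+\pd\right)+\frac{2n}{\ed\, r}+8(r+1)L .
\]
For $r=\lceil\sqrt{n/(4\ed L)}\,\rceil$, the last two terms add up to at most $8\sqrt{nL/\ed}+16L$.
\end{corollary}

The table below uses the detectors of Ref.~\cite{TLL}, namely $\ed=0.9$ and $\pd=4\times10^{-8}$. We take $\nu_0=\nu_1=\ln2$, so the error guarantee is also the same as there, and $r=\lceil4/(1-\eta)\rceil$. At this error, classical protocols leak more than $0.436n$ bits (Appendix~\ref{app:known}). Our advantage is the ratio $0.436/c(q)$, which applies as $n\to\infty$.

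\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$\eta$&$r$&$q\le$&$c(q)\le$&our advantage&reported in Ref.~\cite{TLL}\\\hline
0.999&4000&0.00615&0.0025&$>170$&$>14$\\
0.99&400&0.0598&0.025&$>17$&$2$\\
0.975&160&0.143&0.060&$>7$&about $1$\\
0.9&40&0.466&0.22&$>1.9$&none\\
0.78&19&0.773&0.425&$>1.02$&none
\end{tabular}
\end{center}

The logarithmic term is modest. At $\eta=0.99$ and $n=10^7$, it adds less than $0.008$ bits per date.

Without dark counts we may let $\nu_0\to0$, $\nu_1/\nu_0\to0$ and $r\to\infty$, so that
\[
q\longrightarrow\frac{1-\eta^2}{1-\eta^2+\ed\,\eta^2}.
\]
For $\ed=0.9$ and $\eta=0.43$ this limit is below $0.831$, and $c(0.831)\le0.477<\CD$. A different choice of $s$ removes the threshold altogether.

\begin{theorem}\label{thm:all}
Let $\pd=0$ and fix any $\eta,\ed\in(0,1]$. There are $\beta>0$ and parameters $\nu_0,\nu_1,s$, independent of $n$, such that $\Pi_D$ with $r=1$ never errs and
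\[
\QIC(\Pi_D)\le(\CD-\beta)\,n+O(\log n).
\]
Both $\beta$ and the implied constant depend on $\eta$ and $\ed$.
\end{theorem}

In the optimal classical protocol, a party who announces ``0'' certainly holds a $0$. With light, a party who holds a $1$ can also announce ``0'' without ever causing an error. Doing so at a small rate $\beta$ conceals an amount of order $\beta\log(1/\beta)$, whereas the light reveals only an amount of order $\kappa\beta$. For small $\beta$ the first effect is the larger one, whatever the value of $\kappa$.

\section{Discussion}\label{sec:disc}

In an ideal set-up, coherent states and linear optics achieve the same order of leakage for appointment scheduling as general quantum protocols. Loss alone never eliminates their advantage over zero-error classical protocols.

Theorems~\ref{thm:ideal} and~\ref{thm:loss} are the ones with practical constants. The constant that we prove in Theorem~\ref{thm:sqrt} is very large, and Alice needs delay lines for her extra modes. The saving in that theorem also relies on private randomness being purified in its owner's memory, as the definition of $\QIC$ prescribes. The gap that we prove in Theorem~\ref{thm:all} is exponentially small in $1/(\ed\eta^2)$.

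In $\Pi_D$, both parties need a source and detectors. Dates are examined one after another, although without dark counts $O(\log n)$ parallel batches suffice (Remark~\ref{rem:batch}). As in Ref.~\cite{TLL}, phase drift is not modelled.

Two questions remain open. At fixed $\eta<1$ our leakage is still linear in $n$, and we have not shown that this is necessary for coherent states. We also do not know whether two modes can achieve $O(\sqrt n)$.

\appendix
\section*{Appendix}

\section{Information Leakage}\label{app:def}

\subsection{Definition}

We use the conventions of Refs.~\cite{Tou,LT,TLL}. The inputs $X,Y$ are classical, with distribution $\mu$. Local operations are isometries controlled by the input. Whatever a party discards, including the purifications of coins and measurements, stays in that party's memory. The sender of a classical message keeps a copy. Light lost in a transmission belongs to that message and stays, unused, with the receiver.

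Let $A$ and $B$ be the two memories, apart from the inputs, while a message $C$ is in transit. The \emph{cost} of $C$ is
\[
I(X;C|YB)+I(Y;C|XA).
\]
We call these Bob's term and Alice's term. Both are finite, since for instance $I(X;C|YB)=I(X;BC|Y)-I(X;B|Y)$. The sum of the costs of all messages is $\QIC(\Pi,\mu)$, and $\QIC(\Pi)=\sup_\mu\QIC(\Pi,\mu)$. In a protocol of random length, a message that is not sent is in a fixed blank state. We extend probabilities and costs, by scaling, to nonnegative measures $\omega$ of any total mass $|\omega|$.

For one-bit inputs, Bob's term equals $\sum_b\Pr[Y=b]\,I(X;C|B,Y=b)$, and Alice's term splits likewise. Let $\QIC^{(k)}$ collect the summands in which the party's own bit is $k$. Then $\QIC=\QIC^{(0)}+\QIC^{(1)}$.

\subsection{Properties}

For $u,v\ge0$, put
\[
J(u,v)=(u+v)\,h\Big(\frac v{u+v}\Big)=u\log\Big(1+\frac vu\Big)+v\log\Big(1+\frac uv\Big).
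\]
This function is continuous, symmetric, nondecreasing, concave and homogeneous of degree one. In particular it is superadditive. We have $J(u,v)\le u+v$ and
\begin{equation}\label{eq:J}
v\log\frac uv\le J(u,v)\le v\log\Big(e\Big(1+\frac uv\Big)\Big).
\end{equation}
Gibbs' inequality gives, for every $\Gamma>0$,
\begin{equation}\label{eq:gibbs}
J(u,v)\le u\log(1+\Gamma^{-2})+v\log(1+\Gamma^2).
\end{equation}

The first lemma is a form of the standard fact that side information can be discarded~\cite{BGKMT,TLL}.

\begin{lemma}[Calls to a subroutine]\label{lem:calls}
Let $\Pi$ consist of calls to a protocol $\Sigma$ with one-bit inputs. Suppose that call $k$ concerns a fixed date $i_k$, uses fresh registers, and takes place exactly when an event $E_k$, determined by earlier classical messages, occurs. Put $\omega_k(a,b)=\Pr[E_k,\,X_{i_k}=a,\,Y_{i_k}=b]$. Then
\[
\QIC(\Pi,\mu)\le\sum_k\QIC(\Sigma,\omega_k).
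\]
\end{lemma}

\begin{proof}
Both parties hold a classical record of $E_k$. A message $C$ of call $k$ therefore costs $\Pr[E_k]$ times its cost conditioned on $E_k$. Condition on $E_k$ and write $i=i_k$. Let $B'$ be Bob's registers in this call, and let $Q$ consist of his other registers and his other input bits. Given $X_iY_i$, the system $B'C$ is independent of $XQ$. By the chain rule and strong subadditivity,
\[
I(X;C|Y_iQB')\le I(XQ;C|Y_iB')=I(X_i;C|Y_iB').
\]
Alice's term is treated in the same way.
\end{proof}

\begin{lemma}[Flagged messages]\label{lem:flag}
Let $C$ be a message in a protocol with one-bit inputs. Suppose that a projective measurement on $A$ and one on $B$ always yield the same bit $F$, and that $C$ is in a fixed pure state when $F=0$. Put $w_f=\Pr[F=1,\ X\wedge Y=f]$. Then:
\begin{enumerate}
\item[(i)] $C$ costs at most $2(w_0+w_1)$.
\item[(ii)] $C$ contributes at most $2J(w_0,w_1)$ to $\QIC^{(1)}$.
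\item[(iii)] If the state of $ABC$ depends on the inputs only through their $AND$, then $C$ costs at most $2J(w_0,w_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Once $A$ is traced out, Bob's copy of $F$ is classical, so we may condition on it. The case $F=0$ contributes nothing. Since $X$ is classical, the part of Bob's term with $Y=b$ is at most
\[
\Pr[F=1,Y=b]\;H(X|F=1,Y=b).
\]
The sum over $b$ is at most $w_0+w_1$. For $b=1$ the expression equals $J(\Pr[F=1,X=0,Y=1],w_1)$, which is at most $J(w_0,w_1)$. Under the hypothesis of (iii) the part with $b=0$ vanishes, because $BC$ is then independent of $X$. Alice's term is symmetric.
\end{proof}

\subsection{Appointment Scheduling and Disjointness}\label{app:known}

A protocol for appointment scheduling also decides set disjointness, so the following known bounds apply. Let $\CD\approx0.4827$ be the maximum, over distributions with no mass on $(1,1)$, of the classical zero-error information complexity of $AND$.
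\begin{itemize}
\item Zero-error classical protocols for disjointness leak at least $\CD\,n$ bits~\cite{BGPW}; see also \cite[Corollary 2.10]{DFHL}.
\item With error $\varepsilon$, they leak at least $(0.48-16h(\sqrt\varepsilon))n$ bits. This is the bound of Ref.~\cite{DFHL} in the explicit form used in Ref.~\cite{TLL}.
\item Quantum protocols with sufficiently small constant error leak $\Omega(\sqrt n)$ bits~\cite[Theorem 5.7 and Section 2]{BGKMT}. This is stated there for finitely many messages and finite-dimensional registers. We use it only for comparison.
\end{itemize}

We also need the following result of Ref.~\cite{BGPW}. Give masses $u,v,v$ to $(0,0),(0,1),(1,0)$, where $u+2v=1$. The zero-error information complexity of $AND$ is then the cost of the \emph{buzzer protocol}. In this protocol, each party with bit $0$ draws a uniform time in $[0,1)$, and the first party whose time arrives announces ``0''.

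Suppose that Bob holds $0$. If Alice announces first, he learns her bit. If he announces first, at time $1-z$, then Alice's two possible bits have weights $uz$ and $v$. Alice's situation is symmetric. Hence
\begin{equation}\label{eq:buzzer}
2\left[J(u,v)-\int_0^1J(uz,v)\,dz\right]\le\CD\qquad\text{whenever }u+2v=1 .
\end{equation}

\section{Information Leakage Analysis for the Two-mode Protocol}\label{app:two}

We work with $\widetilde\Pi_A'$, which includes $\widetilde\Pi_A$ as a special case. Until Appendix~\ref{app:match}, the parameter $s$ is arbitrary.

\subsection{Outcomes and error}\label{app:err}

Suppose that the prober holds $1$. If the responder holds $1$, each round trip multiplies the amplitude by $\eta$, so the final amplitude is
\[
e^{i\varphi}\sum_j\delta_j\eta^{r-j+1}=\alpha e^{i\varphi}.
\]
Then $D_0$ receives vacuum, and $D_1$ clicks with probability at least $t_1$.

If the responder holds $0$, the final amplitude is $0$. Then $D_1$ clicks with probability $\pd$ and $D_0$ with probability $d$, independently of each other and of $\varphi$. Including the lost light, the responder receives $\bigotimes_j\ket{\delta_je^{i\varphi}}$. Its mean photon number is
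\begin{equation}\label{eq:energy}
\sum_j\delta_j^2=\alpha^2/T=\kappa(\nu_0+\nu_1).
\end{equation}

Only a prober with bit $1$ announces ``1'', and the responder's bit is then checked. So $\Pi_A$ returns $1$ only on input $(1,1)$. On that input, a stage gives ``1'' with probability at least $t_1$, and ``0'' with probability at most $\pd(1-t_1)$. The earliest common date is therefore missed with probability at most $\pd(1-t_1)/t_1=\pd/(e^{\nu_1}-1)$.

\subsection{$\QIC$ for the subroutine $AND$ protocol}

Suppose that Bob holds $0$ in $\Pi_A$. Call a stage \emph{exposing} if Alice is the prober and either Bob receives a photon or Alice announces ``1''. Let the \emph{record} $O$ consist of the public coin and the announcements, up to and including the first stage that is exposing or conclusive. In an exposing stage, the announcement is replaced by the symbol $\bot$. By Appendix~\ref{app:err}, each entry of the record has the following distribution.
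\begin{center}
\begin{tabular}{l|ccc}
&``0''&``Inconclusive''&$\bot$\\\hline
Bob probes, or Alice probes with $a=0$&$s$&$1-s$&$0$\\
Alice probes with $a=1$&$(1-\ell)d$&$(1-\ell)(1-d)$&$\ell$
\end{tabular}
\end{center}
Let $P_a$ be the law of $O$ when Alice holds $a$, and define
\begin{equation}\label{eq:Phi}
\Phi(u,v)=J(u,v)-\sum_oJ\big(uP_0(o),vP_1(o)\big),\qquad \gamma=\sup_{u+2v=1}2\Phi(u,v).
\end{equation}
Thus $\Phi(u,v)=(u+v)\,I(X;O)$ when $X=0$ and $X=1$ have weights $u$ and $v$. In particular, $\Phi$ is concave and homogeneous.

\begin{lemma}\label{lem:zero}
For every measure $\omega$ on $\{0,1\}^2$, we have $\QIC^{(0)}(\Pi_A,\omega)\le\gamma\,|\omega|$.
\end{lemma}

\begin{proof}
Condition on $Y=0$. Given the classical transcript so far, each of Bob's messages is an empty mode, a fresh coin or a fixed bit. Bob's term therefore vanishes for these messages. Each of Alice's messages raises $I(X;B|Y=0)$ by exactly Bob's term, and local isometries leave this quantity unchanged. Hence the sum of Bob's terms over any number of stages equals $I(X;B|Y=0)$ at the end of those stages.

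We now describe $B$ at that time. The transcript is classical, because Alice holds a copy. If $a=0$, all of Bob's modes are empty. If $a=1$, he receives light only when Alice probes, and this light is independent of her announcement. Averaging over $\varphi$ removes all coherence between different total photon numbers. By \eqref{eq:energy}, the light of one such stage is thus a mixture of the vacuum, with weight $e^{-\kappa(\nu_0+\nu_1)}$, and a state with at least one photon.

Until an exposing stage occurs, Bob's memory is therefore the same function of the record for $a=0$ and for $a=1$. A record containing $\bot$ occurs only for $a=1$. So $B$ can be prepared from $O$ without knowledge of $a$, and data processing gives $I(X;B|Y=0)\le I(X;O|Y=0)$.

Bob's share of $\QIC^{(0)}$ is thus at most $\Phi(\omega(0,0),\omega(1,0))$. The protocol is symmetric, so Alice's share is at most $\Phi(\omega(0,0),\omega(0,1))$. By concavity their sum is at most $2\Phi(u,v)$, where $u=\omega(0,0)$ and $2v=\omega(1,0)+\omega(0,1)$. Since $u+2v\le|\omega|$, homogeneity completes the proof.
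\end{proof}

\subsection{$\QIC$ for $\Pi_D$}

\begin{lemma}\label{lem:D}
For all parameter values,
\[
\QIC(\Pi_D)\le\gamma n+4(r+1)\,J\Big(\frac n{\min(s,d)},\ \frac1{t_1}\Big).
\]
\end{lemma}

\begin{proof}
Fix $\mu$ and apply Lemma~\ref{lem:calls}, with one call to $\Pi_A$ for each date. Each $\omega_i$ has mass at most $1$. By Lemma~\ref{lem:zero}, the terms $\QIC^{(0)}$ add up to at most $\gamma n$.

For the terms $\QIC^{(1)}$, let $w_f^{i,k}$ be the probability that stage $k$ of date $i$ takes place and $X_i\wedge Y_i=f$. A stage has at most $2r+2$ messages. Apply Lemma~\ref{lem:flag}(ii) to each, with $F$ indicating that the stage takes place. By superadditivity, the total is at most
\[
4(r+1)\sum_{i,k}J(w_0^{i,k},w_1^{i,k})\le4(r+1)\,J(W_0,W_1),\qquad W_f=\sum_{i,k}w_f^{i,k}.
\]
Here $W_0$ is the expected number of stages spent on dates that are not common. Each such stage finishes its date with probability at least $\min(s,d)$, so $W_0\le n/\min(s,d)$. Likewise, $W_1$ is the expected number of stages spent on common dates. Each such stage ends the whole of $\Pi_D$ with probability at least $t_1$, so $W_1\le1/t_1$.
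\end{proof}

\subsection{Proofs of Theorem~\ref{thm:loss}, Corollary~\ref{cor} and Theorem~\ref{thm:ideal}}\label{app:match}

Let $s=1-(1-\ell)(1-d)$. In both rows of the table, the record continues with probability $1-s$. Its length is therefore independent of $a$ and of the coin, and its last stage is Alice's with probability $1/2$.

If the last stage is Bob's, the record says nothing about $a$. If it is Alice's, the last entry is $\bot$ with probability $0$ for $a=0$, and with probability $q=\ell/s$ for $a=1$. With $p=v/(u+v)$, we obtain
\[
2\Phi(u,v)=(u+v)\big[h(pq)-p\,h(q)\big].
\]
The condition $u+2v=1$ means that $u+v=1/(1+p)$. Hence $\gamma=c(q)$. Since $s\ge d\ge t_0$, Lemma~\ref{lem:D} and \eqref{eq:J} give the leakage bound of Theorem~\ref{thm:loss}. The error bound was proved in Appendix~\ref{app:err}.

Mutual information is convex in the channel. So $c$ is convex and nonnegative with $c(0)=0$, which makes it nondecreasing and gives $c(q)\le q\,c(1)$. Also $h(z)-\lambda z\le\log(1+2^{-\lambda})$ for all $z\in[0,1]$. Taking $z=pq$ and $\lambda=(h(q)+\bar c)/q$ shows that
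\begin{equation}\label{eq:test}
2^{\bar c}\ge1+2^{-(h(q)+\bar c)/q}\quad\Longrightarrow\quad c(q)\le\bar c .
\end{equation}
Each numerical bound on $c$ in Section~\ref{sec:loss} follows by substitution into \eqref{eq:test}. So does $c(1)\le\log\frac{1+\sqrt5}2<0.695$.

Now let $\nu_0=\nu_1=\ln2$. Then $t_0=t_1=1/2$, so the second term in Theorem~\ref{thm:loss} is $8(r+1)L$. Moreover $s\ge1/2$ and $\ell\le2\kappa\ln2+\pd$, whence
\begin{equation}\label{eq:slack}
c(q)\le1.39\,\ell\le1.93\,\kappa+1.39\,\pd .
\end{equation}
Finally, $(1-\eta^2)T=\eta^2(1-\eta^{2r})$ and $T\ge r\eta^{2r}$. Therefore
\[
\ed\,\kappa=\frac1T=\frac{1-\eta^2}{\eta^2}+\frac{\eta^{2r}}T\le\frac{1-\eta^2}{\eta^2}+\frac1r .
\]
This proves Corollary~\ref{cor}. Theorem~\ref{thm:ideal} is the case $\eta=\ed=1$ and $\pd=0$. \qed

\begin{remark}\label{rem:disp}
A displacement made with a pulse of finite energy also attenuates the signal, by a factor that can be as close to $1$ as desired. The light removed stays with a prober whose bit is $1$, and Lemma~\ref{lem:flag}(ii) does not depend on what such a party holds. After the amplitudes are adjusted, the only effect is an arbitrarily small relative increase in $\kappa$. The slack in \eqref{eq:slack} absorbs this in Theorem~\ref{thm:ideal} and Corollary~\ref{cor}. The proof of Theorem~\ref{thm:all} works for every $\kappa$.
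\end{remark}

\begin{remark}\label{rem:batch}
Suppose that $\pd=0$ and that any common date is acceptable. The parties may then put the dates in a public random order and treat them in parallel batches of sizes $1,2,4,\dots$, stopping after the first batch that contains a common date.

If there are $k\ge2$ common dates, one in position $j$ is examined only if none of the others lies in an earlier batch. The earlier batches cover at least $(j-1)/2$ positions. The expected number of common dates examined is thus at most
\[
\frac kn\sum_{j\ge1}e^{-(k-1)(j-1)/(2n)}\le\frac kn\Big(1+\frac{2n}{k-1}\Big)\le5 .
\]
For each fixed order, the proof of Lemma~\ref{lem:calls} applies unchanged to parallel calls. Hence Lemma~\ref{lem:D} holds with its second term multiplied by $5$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:all}}

Take $r=1$, so that $\kappa=1/(\ed\eta^2)$. Put
\[
\beta=2^{-132-128\kappa},\qquad g=(1+2\kappa)\beta<1 .
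\]
For a small $\tau>0$, choose $\nu_0=\nu_1=\beta\tau$ and $s=1-e^{-\tau}$. By Appendix~\ref{app:err}, the protocol never errs. By Lemma~\ref{lem:D} and \eqref{eq:J}, it suffices to show that $\gamma\le\CD-\beta$ for some $\tau$.

Let $u+2v=1$. If $\min(u,v)<1/32$, then
\[
2\Phi(u,v)\le2J(1,1/32)<0.41<\CD-\beta .
\]
So assume that $u,v\ge1/32$.

By \eqref{eq:ld}, we have $(1-\ell)(1-d)=e^{-g\tau}$, and $\beta_\tau:=(1-\ell)d/s$ tends to $\beta$ as $\tau\to0$. Fix the public coin. Consider a record that ends with ``0'' in one party's $j$th stage as prober, after $j'\in\{j-1,j\}$ stages of the other party. Its probabilities for $a=0$ and $a=1$ are
\begin{align*}
&s\,e^{-(j-1)\tau}\,\big(e^{-j'\tau},\ e^{-gj'\tau}\big)&&\text{if Bob announces,}\\
&s\,e^{-j'\tau}\,\big(e^{-(j-1)\tau},\ \beta_\tau e^{-g(j-1)\tau}\big)&&\text{if Alice announces.}
\end{align*}
Since $J$ is monotone and homogeneous, the sum in \eqref{eq:Phi} is at least
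\[
\sum_{j\ge1}s\,e^{-j\tau}\Big[J(ue^{-j\tau},ve^{-gj\tau})+J(ue^{-j\tau},\beta_\tau ve^{-gj\tau})\Big].
\]
Now $s/\tau\to1$, and $J$ is bounded and uniformly continuous on $[0,1]^2$. As $\tau\to0$, this Riemann sum therefore converges, uniformly in $(u,v)$, to
\[
E=\int_0^\infty e^{-z}\Big[J(ue^{-z},ve^{-gz})+J(ue^{-z},\beta ve^{-gz})\Big]dz .
\]

By monotonicity and homogeneity, and because $J(ue^{-z},v)\le1$ and $g<1$,
\[
J(ue^{-z},ve^{-gz})\ge e^{-gz}J(ue^{-z},v)\ge J(ue^{-z},v)-gz,
\qquad
J(ue^{-z},\beta ve^{-gz})\ge e^{-z}J(u,\beta v).
\]
Integration gives $E\ge\int_0^1J(uz,v)\,dz-g+\frac12J(u,\beta v)$. Together with \eqref{eq:buzzer}, this yields
\[
2\big[J(u,v)-E\big]\le\CD+2g-J(u,\beta v).
\]
Since $1/32\le v\le1/2$ and $u\ge1/32$, inequality \eqref{eq:J} gives
\[
J(u,\beta v)\ge\frac\beta{32}\log\frac1{16\beta}=4(1+\kappa)\beta=2g+2\beta .
\]
Thus $2[J(u,v)-E]\le\CD-2\beta$. By uniform convergence, $\gamma\le\CD-\beta$ for all sufficiently small $\tau$. \qed

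\section{Information Leakage Analysis for the Nested Protocol}\label{app:nest}

In this appendix the set-up is ideal, and $f=a\wedge b$.

\subsection{Tags and correctness}

The purification of a uniform phase $\varphi$ is a register $L^2([0,2\pi))$ holding the constant function. In the basis $e^{ik\varphi}/\sqrt{2\pi}$, $k\in\mathbb Z$, this register is a counter with value $0$. Shifting the phase of a mode by $\varphi$ multiplies its $N$-photon state by $e^{iN\varphi}$, and so adds $N$ to the counter. Tagging thus gives each party a counter equal to the photon number of the mode. If the photon number has not changed, untagging resets both counters to $0$.

\begin{lemma}\label{lem:sign}
$\mathcal S_\Gamma$ multiplies the $N$-photon state of $m$ by $(-1)^{fN}$ and restores all its auxiliary registers. For $\Gamma>e^{20}$, let $\sigma_{f,j}$ be the fraction of the initial mean photon number of $m$ that is in $m'$ at the $j$th recursive call. Then
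\[
\sum_j\sigma_{0,j}\le\Big(1+\frac2G\Big)\frac1G,\qquad \sum_j\sigma_{1,j}\le\Big(1+\frac2G\Big)G .
\]
\end{lemma}

\begin{proof}
The case $\Gamma\le e^{20}$ is immediate. Otherwise, by induction, steps 2 and 3 together multiply the amplitude of $m'$ by $(-1)^{f+1}$ and restore the counters that they use. The whole protocol is therefore a passive linear transformation of $(m,m')$.

Follow the amplitude vector $(1,0)$, writing it as $(\cos\vartheta,\sin\vartheta)$. Steps 2 and 3 send $\vartheta$ to $-\vartheta$ if $f=0$, and fix it if $f=1$. By induction on $j$, the angle at the $j$th call is
\[
\zeta_j-\zeta_{j-1}\quad\text{if }f=0,\qquad\qquad \zeta_j+\zeta_{j-1}\quad\text{if }f=1 .
\]
The last beam splitter brings the angle to $0$ if $f=0$, and to $2\zeta_M=\pi$ if $f=1$. This proves the first claim. It also shows that $\sigma_{0,j}=\sin^2(\zeta_j-\zeta_{j-1})$ and $\sigma_{1,j}=\sin^2(\zeta_j+\zeta_{j-1})$.

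For $1<j<M$, we have
\[
\sqrt{\frac{\sigma_{1,j}}{\sigma_{0,j}}}=\frac{\tan\zeta_j+\tan\zeta_{j-1}}{\tan\zeta_j-\tan\zeta_{j-1}}=G,
\qquad
\sqrt{\sigma_{0,j}\,\sigma_{1,j}}=\sin^2\zeta_j-\sin^2\zeta_{j-1}.
\]
The last expression telescopes to at most $1$. These indices therefore contribute at most $1/G$ and $G$ to the two sums.

For the two remaining indices, $\sigma_{f,1}=\sin^2\zeta_1\le G^{-2}$ and $\sigma_{f,M}=\cos^2\zeta_{M-1}$. Since $\ln\frac{G+1}{G-1}\ge2/G$ and $M-2\ge G\ln G$, we have $\tan\zeta_{M-1}\ge G$. Hence $\sigma_{f,M}\le G^{-2}$ as well, and both bounds follow.
\end{proof}

\subsection{$\QIC$ for $\mathcal S_\Gamma$}

\begin{lemma}\label{lem:cost}
There is an absolute constant $K$ with the following property. Let $\Gamma\ge2$, and let the input bits have measure $\omega$. Suppose that $\mathcal S_\Gamma$ is called on a tagged mode $m$, in a global state that depends on the inputs only through $f$. Let $N_f$ be the mass of the inputs with $AND$ equal to $f$, multiplied by the mean photon number of $m$ on these inputs. Then the messages of the call cost at most
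\[
K\,(N_0/\Gamma+N_1\Gamma).
\]
\end{lemma}

\begin{proof}
Write $V=N_0/\Gamma+N_1\Gamma$. We prove by induction a bound $K_\Gamma V$ with $K_\Gamma\ge1$, and then bound $K_\Gamma$.

Let $F$ indicate that the counters of the tag of $m$ are nonzero. The call does not touch these counters, and it conserves the total photon number of $m$ and its auxiliary modes. Every message of the call is therefore vacuum when $F=0$. So Lemma~\ref{lem:flag} applies, and $w_f\le N_f$ by Markov's inequality.

If $\Gamma\le e^{20}$, there are two messages. By Lemma~\ref{lem:flag}(i), they cost at most $4(N_0+N_1)\le4e^{20}V$. We take $K_\Gamma=4e^{20}$.

Now let $\Gamma>e^{20}$. In this range,
\[
\Gamma'\ge2,\qquad \ln\Gamma'\le\tfrac12\ln\Gamma,\qquad \frac2G\le\frac1{\ln\Gamma},\qquad M\le G\ln\Gamma .
\]
By Lemma~\ref{lem:sign}, the global state between recursive calls depends only on $f$. The induction hypothesis thus applies to the $j$th call, with $N_f$ replaced by $\sigma_{f,j}N_f$. By Lemma~\ref{lem:sign} and $\Gamma=G\Gamma'$, the recursive calls together cost at most
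\[
K_{\Gamma'}\sum_j\Big(\frac{\sigma_{0,j}N_0}{\Gamma'}+\sigma_{1,j}N_1\Gamma'\Big)\le\Big(1+\frac1{\ln\Gamma}\Big)K_{\Gamma'}V .
\]

There remain $4M$ messages that tag and untag $m'$. By Lemma~\ref{lem:flag}(iii), each costs at most $2J(N_0,N_1)$. By \eqref{eq:gibbs}, $J(N_0,N_1)\le3V\ln\Gamma/\Gamma$. These messages therefore cost at most
\[
\frac{24\,M\ln\Gamma}{\Gamma}\,V\le\frac{24\ln^2\Gamma}{\Gamma'}\,V=\frac{24}{\ln\Gamma}\,V .
\]
We may thus take $K_\Gamma=(1+25/\ln\Gamma)\,K_{\Gamma'}$.

Along the recursion, the values of $\ln\Gamma$ in these factors exceed $20$ and at least halve at each step. Their reciprocals add up to at most $1/10$. Hence $K_\Gamma\le4e^{22.5}$ for every $\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

By Lemma~\ref{lem:sign}, in each trial Alice interferes the amplitudes $(-1)^f$ and $1$. The correct port has mean photon number $2$, and the other port is empty. A trial therefore never errs, and it is inconclusive with probability $e^{-2}$.

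Consider one trial, and let $w_f$ be the mass of the inputs with $AND$ equal to $f$. By Lemma~\ref{lem:cost}, the call to $\mathcal S_\Gamma$ costs at most $K(w_0/\Gamma+w_1\Gamma)$. The tag, the untag and the announcement are five further messages. By Lemma~\ref{lem:flag}(iii) with $F$ identically $1$, each costs at most $2J(w_0,w_1)$. By \eqref{eq:gibbs}, this is at most $4(w_0/\Gamma+w_1\Gamma)$. So the trial costs at most
\[
(K+20)\,(w_0/\Gamma+w_1\Gamma).
\]

Apply Lemma~\ref{lem:calls} with the trials as calls. The masses $w_0$ add up to at most $n/(1-e^{-2})$. The masses $w_1$ add up to at most $1/(1-e^{-2})$, because at most one common date is examined. Hence
\[
\QIC(\Pi_N)\le\frac{K+20}{1-e^{-2}}\Big(\frac n\Gamma+\Gamma\Big)=O(\sqrt n).
\]

Finally, each level of the recursion uses one new mode. Above an absolute constant, two applications of $\Gamma\mapsto\ln^3\Gamma$ give a value below $\ln\Gamma$. The depth, and with it the number of modes, is therefore $O(\log^* n)$. \qed

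\begin{thebibliography}{99}

\bibitem{Tou} D. Touchette. Quantum information complexity. In \emph{Proc. STOC}, pages 317--326, 2015.

\bibitem{LT} M. Lauri\`ere and D. Touchette. The flow of information in interactive quantum protocols: the cost of forgetting. In \emph{Proc. ITCS}, 2017. arXiv:1701.02062.

\bibitem{BGPW} M. Braverman, A. Garg, D. Pankratov, and O. Weinstein. From information to exact communication. In \emph{Proc. STOC}, pages 151--160, 2013.

\bibitem{AA} S. Aaronson and A. Ambainis. Quantum search of spatial regions. In \emph{Proc. FOCS}, pages 200--209, 2003.

\bibitem{BGKMT} M. Braverman, A. Garg, Y. K. Ko, J. Mao, and D. Touchette. Near-optimal bounds on bounded-round quantum communication complexity of disjointness. In \emph{Proc. FOCS}, pages 773--791, 2015. arXiv:1505.03110.

\bibitem{TLL} D. Touchette, B. Lovitz, and N. L\"utkenhaus. Practical quantum appointment scheduling. arXiv:1801.02771, 2018.

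\bibitem{EV} A. C. Elitzur and L. Vaidman. Quantum mechanical interaction-free measurements. \emph{Found. Phys.}, 23:987, 1993.

\bibitem{Kwiat} P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, and M. A. Kasevich. Interaction-free measurement. \emph{Phys. Rev. Lett.}, 74:4763, 1995.

\bibitem{PP} H. Paul and M. Pavi\v{c}i\'c. Realistic interaction-free detection of objects in a resonator. arXiv:quant-ph/9906102.

\bibitem{MMP} G. Mitchison, S. Massar, and S. Pironio. How many photons are needed to distinguish two transparencies? arXiv:quant-ph/0105098.

\bibitem{Wil} C. F. Wildfeuer. A loss-limited optimum for fixed uniform multi-pass quantum sensing per absorbed photon. arXiv:2608.25534, 2026.

\bibitem{Ban} K. Banaszek. Optimal receiver for quantum cryptography with two coherent states. \emph{Phys. Lett. A}, 253:12, 1999.

\bibitem{LMC} H.-K. Lo, X. Ma, and K. Chen. Decoy state quantum key distribution. \emph{Phys. Rev. Lett.}, 94:230504, 2005.

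\bibitem{DFHL} Y. Dagan, Y. Filmus, H. Hatami, and Y. Li. Trading information complexity for error. arXiv:1611.06650, 2016.

\bibitem{BCW} H. Buhrman, R. Cleve, and A. Wigderson. Quantum vs.\ classical communication and computation. In \emph{Proc. STOC}, pages 63--68, 1998.

\bibitem{HdW} P. H{\o}yer and R. de Wolf. Improved quantum communication complexity bounds for disjointness and equality. In \emph{Proc. STACS}, pages 299--310, 2002.

\bibitem{BY} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

\bibitem{YZ} P. Yao and Y. Zhou. Information potential: a variational approach to quantum information complexity. arXiv:2609.39328, 2026.

\end{thebibliography}

\end{document}
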